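# σ-Steering: Instance-Optimal Approachability of Curved Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Blackwell approachability, a learner must steer an average of vector payoffs into a convex target against an adversary. The distance after $T$ rounds is $O(T^{-1/2})$ in general and $O(\log T/T)$ for targets with a smooth boundary. Whether the logarithm is needed for a given game and target depends on the *slack* $\sigma(\lambda)$, the margin by which the learner can keep the payoff inside the supporting half-space with normal $\lambda$.

We propose σ-Steering, which averages over directions with a prior concentrated where the slack is small. For positively curved targets in $\mathbb R^d$, under a regularity condition at the directions of zero slack, we prove that it is optimal on every instance. The best achievable bound on $t$ times the distance, over all $t\le T$, equals $\log\big(2+\int(\sigma(\lambda)+1/T)^{-(d-1)/2}\,d\lambda\big)$ up to constants. When the slack vanishes quadratically, the optimal rate is therefore $\log\log T/T$, and it improves to $O(1/T)$ if only the last round counts. The rates $(\log T)^\xi/T$ also occur, for every $\xi\in(0,1]$.

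## I. Introduction

Steering an average vector payoff into a convex set is a basic task in online learning. It underlies regret minimization, calibration and multi-objective learning [1], [2]. Blackwell showed that if the learner can force the payoff into each half-space containing the target, then the distance after $T$ rounds is $O(T^{-1/2})$. This is a worst-case rate. Some half-spaces can be forced with room to spare, and others with none. The second kind appears whenever the target is as small as possible, for example when it is the smallest approachable ball with a given center. We ask how these half-spaces determine the optimal rate for a given game and target.

Mannor and Perchet [3] began the study of instance-dependent rates. For finite games with sampled actions, they gave geometric conditions for the rates $1/T$ and $1/\sqrt T$. Other work reduces approachability to online optimization or related problems [4]–[7], although the classical reduction need not preserve the optimal rate of an instance [8]. For targets with a smooth boundary, Shimkin [5] showed that a follow-the-leader rule attains $O(\log T/T)$. To our knowledge this is still the best general bound for such targets, and it has not been determined when the logarithm is necessary or what replaces it otherwise.

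There are two obstacles. First, reductions to regret minimization discard the margin with which half-spaces are forced. Worst-case regret on curved sets is of order $\log T$ [9], so a better worst-case regret bound cannot help. Using the margin is delicate, because the learner collects it only in the directions that it plays, while the adversary chooses where the average ends up. Second, a lower bound must be proved inside the given game, where the learner also influences the payoffs. We cannot design a hard payoff sequence freely.

In this paper we determine the optimal rate for positively curved targets in regular games. It is given by a single integral of the slack. Our upper bound holds for every game, and its order is never worse than Shimkin's. On a $2\times2$ game with a disk as target, it replaces the $\log T$ incurred by follow-the-leader with the optimal $\log\log T$.

The algorithm builds on continuous exponential weights [10], and exponential weights were adapted to approachability in [11]. Mixing over scales to obtain an iterated logarithm goes back to Robbins [12]; see [13] for game-theoretic versions. Integrals of a similar form govern certified Lipschitz optimization [14]. What we add is a way to move the slack into the prior, and two matching lower bounds that hold in a fixed game.

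## II. Problem Formulation

Let $\mathcal A$ and $\mathcal B$ be action sets, and let $r:\mathcal A\times\mathcal B\to\mathbb R^d$ with $d\ge2$. In round $t$ the learner chooses $a_t$, the adversary sees it and chooses $b_t$, and the learner observes the outcome. In a *finite game*, $\mathcal A$ and $\mathcal B$ are simplices and $r$ is bilinear. Payoffs are then evaluated at mixed actions, as in [4]–[6].

The target $\mathcal S\subset\mathbb R^d$ is compact and convex. After rescaling, $\mathcal S$ and all payoffs lie in the Euclidean unit ball. Define the cumulative payoff and the *violation* by
$$Z_t=\sum_{k\le t}r(a_k,b_k),\qquad D_t=t\cdot\operatorname{dist}(Z_t/t,\mathcal S).$$
We study two benchmarks:
$$V_T=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_{t\le T}D_t,\qquad F_T=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ D_T .$$
The first controls all rounds up to $T$, and the second only the final one. Thus $F_t\le V_T$ for $t\le T$.

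For $\lambda\in\mathbb R^d$, define the support function, the value and the slack:
$$h(\lambda)=\max_{z\in\mathcal S}\langle\lambda,z\rangle,\qquad v(\lambda)=\min_{a}\sup_{b}\langle\lambda,r(a,b)\rangle,\qquad \sigma=h-v .$$
We assume that the minimum is attained. Both $h$ and $v$ are positively homogeneous and $1$-Lipschitz.

Let $\Lambda$ be the unit sphere, $n=d-1$ its dimension, and $d\mu$ its uniform probability measure. A direction $\lambda\in\Lambda$ is *tight* if $\sigma(\lambda)=0$. The violation is a maximum over directions:
$$G_t(\mu):=\langle\mu,Z_t\rangle-t\,h(\mu),\qquad D_t=\max\Big\{0,\ \max_{\mu\in\Lambda}G_t(\mu)\Big\}.$$

The following assumption is in force throughout.

**Assumption 1.** Blackwell's condition $\sigma\ge0$ holds. The target is *curved*: there are $0<\rho\le\rho'$ such that, at every boundary point $z$ with outer unit normal $\lambda$,
$$\mathrm{Ball}(z-\rho\lambda,\rho)\subseteq\mathcal S\subseteq\mathrm{Ball}(z-\rho'\lambda,\rho').$$

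By Blaschke's rolling theorem, every convex body with a $C^2$ boundary of positive curvature is curved [15]. Each $\lambda\in\Lambda$ is the normal at exactly one boundary point $z(\lambda)=\nabla h(\lambda)$. Adding the outer-ball inequalities at two points shows that $z(\cdot)$ is $\rho'$-Lipschitz. Comparing support functions gives
$$\frac\rho2|\mu-\lambda|^2\le h(\mu)-\langle\mu,z(\lambda)\rangle\le\frac{\rho'}2|\mu-\lambda|^2,\qquad \lambda,\mu\in\Lambda. \tag{1}$$
Our normalization implies $\rho\le1$, and $\sigma\le2$ on $\Lambda$.

For $f:\Lambda\to[0,\infty)$, define
$$I_f(T)=\int\big(f(\mu)+1/T\big)^{-n/2}d\mu,\qquad N_f(x)=x^{n/2}\int e^{-xf(\mu)}\,d\mu .$$
Informally, $N_\sigma(t)$ counts the directions with slack at most $1/t$, at resolution $t^{-1/2}$. The integral $I_\sigma(T)$ adds these counts over dyadic $t\le T$.

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the game and the target. They never depend on time or on the players' actions.

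## III. σ-Steering: Algorithm and Main Result

### A. σ-Steering

The algorithm uses the smoothed slack
$$\tilde\sigma(\mu)=\min_{\nu\in\Lambda}\big\{\sigma(\nu)+|\mu-\nu|^2\big\},\qquad\mu\in\Lambda,$$
and the parameters $\eta=\rho/36$ and $\gamma=\eta\rho/8$.

> **Algorithm 1: σ-Steering**
>
> **Input:** a probability density $p$ on $\Lambda$.
>
> For $t=0,1,2,\dots$:
> 1. Let $\pi_t$ have density proportional to $\exp\big(\eta G_t(\mu)+\gamma t\,\tilde\sigma(\mu)\big)\,p(\mu)$.
> 2. Let $m_t$ be the mean of $\pi_t$, and set $\lambda_t=m_t/|m_t|$. If $m_t=0$, take any $\lambda_t\in\Lambda$.
> 3. Play an action $a_{t+1}$ that attains $v(\lambda_t)$, and observe the payoff.

We use the priors
$$p_x(\mu)=\frac{x^{n/2}e^{-x\tilde\sigma(\mu)}}{N_{\tilde\sigma}(x)},\qquad p^\star=\sum_{k\ge0}\frac{p_{\gamma2^k}}{(k+1)(k+2)} .$$
With a deadline $T$, we take $p_{\gamma T}$. Direction $\mu$ then has weight proportional to $\exp(\eta G_t(\mu)-\gamma(T-t)\tilde\sigma(\mu))$, so it is discounted by its slack over the remaining rounds. The prior $p^\star$ needs no horizon.

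### B. Main Theorem

The lower bound uses two local properties of a tight direction $\lambda_0$.

We call $\lambda_0$ *smooth* if $v$ has a Lipschitz gradient on a ball $U\subset\mathbb R^d$ around $\lambda_0$. By homogeneity, there is then $K\ge1$ with
$$|v(\mu)-\langle\mu,\nabla v(\lambda)\rangle|\le K|\mu-\lambda|^2,\qquad\lambda,\mu\in U. \tag{2}$$
Moreover $\nabla v(\lambda_0)=z(\lambda_0)$, because $\lambda_0$ minimizes $\sigma$.

We call $\lambda_0$ *noisy along* a subspace $W\subseteq\lambda_0^\perp$ if the following holds for some $\varepsilon\in(0,1]$ and some ball $U$ around $\lambda_0$. For every $\lambda\in U$ and $a\in\mathcal A$, there is a finitely supported law of $b$ under which $r=r(a,b)$ satisfies one of two conditions:

- **(N1)** $\mathbb E\langle\lambda,r\rangle\ge v(\lambda)+\varepsilon$.
- **(N2)** $\mathbb E\langle\lambda,r\rangle\ge v(\lambda)$, and $\operatorname{Var}\langle e,r\rangle\ge\varepsilon$ for every unit vector $e\in W$.

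In words, the adversary can either punish the action or move the payoff sideways at no expected cost.

**Assumption 2 (regularity).** Every tight direction $\lambda_0$ is smooth, and is noisy along $\lambda_0^\perp$.

In finite games, both properties can be read from the equilibria.

**Lemma 1.** *Let $\lambda_0$ be tight in a finite game. Suppose that the matrix game $\langle\lambda_0,r(i,j)\rangle$ has a unique equilibrium $(a^\star,b^\star)$. Then $v$ is analytic near $\lambda_0$, and $\lambda_0$ is noisy along*
$$W_{\lambda_0}=\operatorname{span}\{r(a^\star,j)-r(a^\star,j'):\ j,j'\in\operatorname{supp}b^\star\}.$$

The proof is in Appendix A.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$1+V_T\ \asymp\ \log\Big(2+\int\big(\sigma(\mu)+1/T\big)^{-(d-1)/2}\,d\mu\Big).$$
*σ-Steering with prior $p^\star$ attains the upper bound for all $T$ simultaneously. Furthermore, there are constants $c_1,c_2>0$ such that*
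$$c\log\big(2+N_\sigma(c_1T)\big)\ \le\ 1+F_T\ \le\ C\log\big(2+N_\sigma(c_2T)\big),$$
*and σ-Steering with prior $p_{\gamma T}$ attains the upper bound.*

## IV. Theoretical Analysis

We first replace the violation by a smooth surrogate. We then bound the surrogate from above for σ-Steering, and give two strategies for the adversary.

### A. A Smooth Surrogate for the Violation

For a curved target, $G_t$ has a peak of width $t^{-1/2}$. An exponential integral therefore recovers its height up to an additive constant.

**Proposition 1.** *For every $\eta_0>0$ there are $c,C>0$ such that, for all $t\ge1$,*
$$c\,e^{\eta_0D_t}\,\mathbf 1\{D_t>0\}\ \le\ t^{n/2}\int e^{\eta_0G_t(\mu)}d\mu\ \le\ C\,e^{\eta_0D_t}.$$

In the smooth case, replacing $\sigma$ by $\tilde\sigma$ loses only a constant factor.

**Lemma 2.** *If every tight direction is smooth, then $\tilde\sigma\le\sigma\le C_0\tilde\sigma$ on $\Lambda$ for some constant $C_0$.*

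Both statements are proved in Appendix B.

### B. Convergence Analysis

**Theorem 2.** *Under Assumption 1 alone, σ-Steering with prior $p^\star$ guarantees*
$$D_t\le C\log\big(2+I_{\tilde\sigma}(t)\big)\quad\text{for all }t\ge1 .$$
*With prior $p_{\gamma T}$, it guarantees $D_T\le C\log\big(2+N_{\tilde\sigma}(\gamma T)\big)$.*

The proof, in Appendix C, shows that the normalizing constant of $\pi_t$ never increases. Curvature gives the learner a gain proportional to the spread of $\pi_t$. Half of this gain pays for crediting slack to directions that were not played. The other half pays for the variance of the update. Since $I_{\tilde\sigma}(t)\le t^{n/2}$, the bound is always $O(\log t)$.

### C. Lower Bounds

The adversary can use a similar potential with a large exponent, for which the variance outweighs the curvature of $v$.

**Proposition 2.** *Let $\lambda_0$ be tight, smooth, and noisy along $\lambda_0^\perp$. There are $\eta_0,\delta>0$ such that the cap $Q=\{\mu\in\Lambda:|\mu-\lambda_0|\le\delta\}$ satisfies*
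$$t^{n/2}\int_Qe^{-\eta_0t\sigma(\mu)}d\mu\le Ce^{\eta_0F_t}\quad\text{for all }t\ge1 .$$

This bound treats one time scale. The next one accumulates a small gain over all scales.

**Proposition 3.** *If some tight direction is smooth and is noisy along a nonzero subspace, then $\log T\le Ce^{CV_T}$ for all $T\ge1$.*

The proofs are in Appendices D and E.

**Remark 1.** Some noise condition is necessary. If the payoff always equals one boundary point of $\mathcal S$, then $V_T=0$, although $I_\sigma(T)\asymp\log T$ by (1).

*Proof of Theorem 1.* Lemma 2 gives $I_{\tilde\sigma}\le CI_\sigma$ and $N_{\tilde\sigma}(x)\le CN_\sigma(x/C_0)$. Since $I_\sigma$ is nondecreasing, both upper bounds follow from Theorem 2.

If no direction is tight, then $I_\sigma$ and $N_\sigma$ are bounded and the lower bounds are immediate. Otherwise, cover the compact set of tight directions by the interiors of finitely many caps from Proposition 2. Let $c_1$ be the largest of their exponents $\eta_0$. Outside the caps $\sigma$ is bounded away from zero, so that region contributes $O(1)$ to $N_\sigma$. Hence
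$$N_\sigma(c_1t)\le Ce^{c_1F_t},$$
which is the lower bound on $F_t$.

For each $\mu$, choose the integer $k\ge0$ with $2^k\le\max\{1,(\sigma(\mu)+1/T)^{-1}\}<2^{k+1}$. Then $2^k\le T$ and $2^k\sigma(\mu)\le2$, so
$$(\sigma(\mu)+1/T)^{-n/2}\le C\,(c_12^k)^{n/2}e^{-c_12^k\sigma(\mu)}.$$
Bounding the right side by its sum over $k$ and integrating gives
$$I_\sigma(T)\le C\sum_{k:\,2^k\le T}N_\sigma(c_12^k)\le C(1+\log T)\,e^{c_1V_T}.$$
By Proposition 3, this is at most $Ce^{CV_T}$. ∎

## V. Discussion and Conclusion

We now evaluate the rates for finite games and for specific targets.

### A. Finite Games

Call a tight direction $\lambda$ *nondegenerate* if the Hessian of $\sigma$ at $\lambda$ is positive definite on $\lambda^\perp$. The following result, proved in Appendix F, does not require noise in all tangent directions.

**Corollary 1.** *Consider a finite game with a unique equilibrium at every tight direction. Suppose that $h$ is $C^3$ away from the origin. As $T\to\infty$:*

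1. *If every tight $\lambda$ is nondegenerate and has $W_\lambda=\{0\}$, then $V_T=O(1)$.*
2. *If every tight $\lambda$ is nondegenerate and some $W_\lambda\ne\{0\}$, then $V_T\asymp\log\log T$ and $F_T=O(1)$.*
3. *If, at some tight $\lambda$, the Hessian of $\sigma$ has a null vector $e\perp\lambda$ that is not orthogonal to $W_\lambda$, then $V_T\asymp F_T\asymp\log T$.*

In the second case, any single deadline can be met with a violation bounded by one constant, but no strategy keeps the violation bounded at all times.

### B. Specific Targets

The examples below are stated before rescaling.

*A $2\times2$ game.* Let $a,b\in[-1,1]$ and $r(a,b)=(a+b,\,3-ab)$. Then
$$\langle(\theta,1),r(a,b)\rangle=3+\theta^2-(a-\theta)(b-\theta).$$
For $|\theta|<1$, the unique equilibrium is $a=b=\theta$, and $v(\theta,1)=3+\theta^2$.

By the minimax theorem, $v$ is at most the support function of the arc $\Gamma=\{r(b,b)\}=\{(x,3-x^2/4):|x|\le2\}$. Take a curved target that contains $\Gamma$ and whose boundary meets $\Gamma$ only at $(0,3)$. Its only tight direction is $(0,1)$, and Assumption 2 holds by Lemma 1.

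*The disk.* For the disk of radius $3$ about the origin, $\sigma(\theta,1)=\theta^2/2+O(\theta^4)$. Thus $V_T\asymp\log\log T$ and $F_T=O(1)$.

Follow-the-leader plays the minimax action for the normal at the boundary point nearest to $Z_t/t$. Writing $Z_t=(X_t,Y_t)$, this action is $a_{t+1}=X_t/Y_t$. Let the adversary play $b_1=-a_1$, and then alternate between $b=1/2$ and $b=-1/2-a$. Then $X_t=0$ for odd $t$ and $X_t=1/2$ for even $t$. Every round adds at least $3$ to $Y_t$, and for even $t$,
$$Y_{t+1}-Y_t\ge3+\frac1{4Y_t}\ge3+\frac1{16t}.$$
Hence follow-the-leader incurs $D_T\ge Y_T-3T\ge c\log T$ for $T\ge3$.

*Intermediate rates.* Take a body with a $C^2$ boundary of positive curvature that contains the parabola $y=3-x^2/4$ for $|x|\le3$. Raise this part of the boundary by an even $C^2$ function $\psi\ge0$ with small $C^2$ norm. We require $\psi$ to be supported in $(-3,3)$, positive for $0<|x|\le2$, increasing in $|x|$ near zero, and at most $x^2/16$. For small $\theta$,
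$$\sigma(\theta,1)=\max_x\big\{\psi(x)-(x-2\theta)^2/4\big\}\in[\psi(2\theta),\,\psi(4\theta)].$$

If $\psi$ is a multiple of $x^4$ near zero, then $I_\sigma(T)\asymp T^{1/4}$ and $V_T\asymp\log T$.

Now let $\psi$ be a multiple of $x^2\exp(-(\log(1/|x|))^\xi)$ near zero, with $0<\xi<1$. For a small $c$, the slack is $O(1/T)$ on $|\theta|\le T^{-1/2}e^{c(\log T)^\xi}$. For small $|\theta|\ge T^{-1/2}$, it is at least $c\,\theta^2e^{-(\log T)^\xi}$. Therefore $\log I_\sigma(T)\asymp(\log T)^\xi$, and $V_T\asymp(\log T)^\xi$.

*Every curved target has a logarithmic game.* Let the learner choose $P=\mathrm{Id}-\Sigma$, where $\Sigma\succeq0$ has trace one. Let the adversary choose $z\in\mathcal S$ and $u$ in the unit ball, and let the payoff be $z+Pu$. Then $v(\lambda)=h(\lambda)+\min_P|P\lambda|=h(\lambda)$, so every direction $\lambda_0$ is tight and smooth.

To check noise, let $|\lambda-\lambda_0|\le1/8$ and take $z=z(\lambda/|\lambda|)$. If $|P\lambda_0|\ge1/4$, then $u=P\lambda/|P\lambda|$ gives (N1). Otherwise $\lambda_0^\top\Sigma\lambda_0>3/4$, so $|Pe|\ge3/4$ for every unit $e\perp\lambda_0$. A uniformly random signed basis vector $u$ then gives (N2). By Theorem 1, $V_T\asymp F_T\asymp\log T$. Thus Shimkin's rate cannot be improved for any curved target without using properties of the game.

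### C. Conclusion

For curved targets in regular games, one integral of the slack determines the optimal rate of approachability, and σ-Steering attains it without knowing the horizon.

Our results identify the order in $T$ but not the leading constant. For irregular games, Theorem 2 still applies but can be loose. If pure actions are sampled, our guarantees concern the payoffs of the mixed actions, and the sampling error must be added. Finally, each round requires an integral over the sphere, and we leave an efficient implementation in high dimension open.

## Appendix A. Proof of Lemma 1

Every finite zero-sum game has an equilibrium in which each pure best response has positive probability [16]. By uniqueness, this is $(a^\star,b^\star)$. Let $\mathcal I,\mathcal J$ be its supports. Actions outside them are strictly worse responses.

Let $H$ be the $\mathcal I\times\mathcal J$ block of the payoff matrix. We claim that the map
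$$(x,u)\mapsto(H^\top x-u\mathbf 1,\ \mathbf 1^\top x)$$
is injective. If it vanishes at $(x,u)$, pairing its first component with $b^\star$ gives $u=v(\lambda_0)\mathbf 1^\top x=0$. Adding a small multiple of $x$ to $a^\star$ then preserves optimality, so $x=0$. The same argument applies to the other player. Hence $|\mathcal I|=|\mathcal J|$, and both maps are invertible.

For $\lambda$ near $\lambda_0$, the equalizing strategies $a(\lambda),b(\lambda)$ on these supports are therefore analytic in $\lambda$. They remain positive on the supports, and the strict inequalities off the supports persist. So they form an equilibrium, and $v$ is analytic.

We have $v(\lambda)=\langle\lambda,r(a(\lambda),b^\star)\rangle$ and $v(\lambda_0)=\langle\lambda_0,r(a(\lambda),b^\star)\rangle$. Subtracting gives, for later use,
$$\nabla v(\lambda_0)=r(a^\star,b^\star). \tag{3}$$

Draw a pure action $j\sim b(\lambda)$. Then $\mathbb E\langle\lambda,r(a,j)\rangle\ge v(\lambda)$ for every $a$. The covariance of $r(a,j)$ is continuous in $(a,\lambda)$, and at $(a^\star,\lambda_0)$ it is positive definite on $W_{\lambda_0}$. This gives (N2) for $a$ in an open neighborhood of $a^\star$ and $\lambda$ near $\lambda_0$.

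Outside that neighborhood, $\max_j\langle\lambda_0,r(a,j)\rangle-v(\lambda_0)$ is bounded away from zero, by compactness and uniqueness. A best response then gives (N1) for $\lambda$ near $\lambda_0$. ∎

## Appendix B. Proofs of Proposition 1 and Lemma 2

*Proof of Proposition 1.* Suppose first that $Z_t/t$ is not interior to $\mathcal S$. Then $Z_t=tz(\lambda)+D_t\lambda$ for some $\lambda\in\Lambda$, with $0\le D_t\le2t$. For $\mu\in\Lambda$,
$$G_t(\mu)=D_t-\frac{D_t}2|\mu-\lambda|^2-t\big(h(\mu)-\langle\mu,z(\lambda)\rangle\big).$$
By (1),
$$D_t-\frac{2+\rho'}2\,t|\mu-\lambda|^2\le G_t(\mu)\le D_t-\frac\rho2\,t|\mu-\lambda|^2 .$$
Both bounds now follow from $\int e^{-x|\mu-\lambda|^2}d\mu\asymp(1+x)^{-n/2}$.

The integral $\int e^{\eta_0G_t}d\mu$ is convex in $Z_t$, so its maximum over $t\mathcal S$ is attained on the boundary. This extends the upper bound to interior points. ∎

*Proof of Lemma 2.* Taking $\nu=\mu$ shows that $\tilde\sigma\le\sigma$.

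Let $\mu,\nu\in\Lambda$ be close to a tight direction. Put $g=z(\nu)-\nabla v(\nu)$ and $K'=K+\rho'/2$. Then $\langle\nu,g\rangle=\sigma(\nu)$, and (1) and (2) give
$$\sigma(\mu)\le\langle\mu,g\rangle+K'|\mu-\nu|^2 .$$
Apply this also to the reflection $\mu'=2\langle\mu,\nu\rangle\nu-\mu$, which is a unit vector at the same distance from $\nu$. Adding the two inequalities and using $\sigma(\mu')\ge0$ gives
$$\sigma(\mu)\le2\sigma(\nu)+2K'|\mu-\nu|^2 .$$

Thus $\sigma(\mu)\le C(\sigma(\nu)+|\mu-\nu|^2)$ on a neighborhood of the compact set $\{(\lambda,\lambda):\lambda\text{ tight}\}$. Outside this neighborhood, $\sigma(\nu)+|\mu-\nu|^2$ is bounded away from zero and $\sigma(\mu)\le2$. The inequality therefore holds everywhere with a larger constant. Minimizing over $\nu$ completes the proof. ∎

## Appendix C. Proof of Theorem 2

### A. The Mixture Does Not Increase

Let
$$M_t=\int\exp\big(\eta G_t(\mu)+\gamma t\,\tilde\sigma(\mu)\big)\,p(\mu)\,d\mu,\qquad M_0=1 .$$
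Fix $t$, and write $\pi,m,\lambda$ for $\pi_t,m_t,\lambda_t$, so that $m=|m|\lambda$. Let $r$ be the next payoff. Then $M_{t+1}/M_t=\mathbb E_\pi e^{\eta f}$, where
$$f(\mu)=\langle\mu,r\rangle-h(\mu)+\frac\rho8\tilde\sigma(\mu).$$

Put $w=1-|m|$, so that $\mathbb E_\pi|\mu-\lambda|^2=2w$. The choice of action, inequality (1) and the definition of $\tilde\sigma$ give, respectively,
$$\langle m,r\rangle\le|m|\,v(\lambda),\qquad \mathbb E_\pi h\ge|m|\,h(\lambda)+\rho w,$$
$$\mathbb E_\pi\tilde\sigma\le\sigma(\lambda)+2w\le|m|\,\sigma(\lambda)+4w .$$
The last step uses $\sigma\le2$. Combining the three bounds,
$$\mathbb E_\pi f\le-\Big(1-\frac\rho8\Big)|m|\,\sigma(\lambda)-\frac\rho2w\le-\frac\rho2w .$$

On $\Lambda$, the function $\tilde\sigma$ is the minimum of the $2$-Lipschitz functions $\sigma(\nu)+2-2\langle\mu,\nu\rangle$. So $f$ is $3$-Lipschitz, and $|f-\mathbb E_\pi f|\le6$. For independent $\mu,\mu'\sim\pi$,
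$$\operatorname{Var}_\pi f\le\frac92\,\mathbb E|\mu-\mu'|^2=9(1-|m|^2)\le18w .$$
Since $6\eta\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$,
$$\log\mathbb E_\pi e^{\eta f}\le\eta\,\mathbb E_\pi f+\eta^2\operatorname{Var}_\pi f\le\eta w\Big(18\eta-\frac\rho2\Big)=0 .$$
Hence $M_t\le1$ for all $t$.

### B. From the Mixture to the Violation

Suppose that $p\ge\omega p_x$ with $x\le\gamma t$, and that $D_t>0$. By Proposition 1,
$$1\ge M_t\ge\frac{\omega x^{n/2}}{N_{\tilde\sigma}(x)}\int e^{\eta G_t}d\mu\ge\frac{c\,\omega\,(x/t)^{n/2}}{N_{\tilde\sigma}(x)}\,e^{\eta D_t}. \tag{4}$$
Taking $t=T$, $x=\gamma T$ and $\omega=1$ proves the claim for $p_{\gamma T}$.

For $p^\star$, let $2^k\le t<2^{k+1}$ and $x=\gamma2^k$. Then (4) gives
$$e^{\eta D_t}\le C(k+2)^2N_{\tilde\sigma}(\gamma2^k). \tag{5}$$
If no direction is tight, then $\min\tilde\sigma>0$, and the right side of (5) is bounded in $k$.

If $\lambda_0$ is tight, then $\tilde\sigma(\mu)\le|\mu-\lambda_0|^2$. Therefore
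$$I_{\tilde\sigma}(t)\ge c\int_0^1u^{n-1}(u^2+1/t)^{-n/2}du\ge c\,(1+\log t).$$
Also, $(1+y)^{n/2}e^{-y}$ is bounded for $y\ge0$, so $N_{\tilde\sigma}(x)\le CI_{\tilde\sigma}(x)\le CI_{\tilde\sigma}(t)$. The right side of (5) is thus at most $CI_{\tilde\sigma}(t)^3$. Taking logarithms completes the proof. ∎

## Appendix D. Proof of Proposition 2

Take a ball $U$ on which both (2) and the noise condition hold. Set $\eta_0=32K/\varepsilon$. Choose $\delta\le\min\{1/(4\eta_0),\sqrt\varepsilon/4\}$ small enough that $Q\subset U$.

Fix the deadline $t$. For $0\le k\le t$, define
$$\Phi_k=\int_Q\exp\Big(\eta_0\big[\langle\mu,Z_k\rangle-k\,v(\mu)-t\,\sigma(\mu)\big]\Big)d\mu .$$
Then $\Phi_0=\int_Qe^{-\eta_0t\sigma}d\mu$ and $\Phi_t=\int_Qe^{\eta_0G_t}d\mu$. By Proposition 1, it suffices to show that the adversary can answer every action $a$ so that $\Phi_{k+1}\ge\Phi_k$.

Let $\pi$ be the probability measure on $Q$ with density proportional to the integrand of $\Phi_k$. Write its mean as $m=|m|\lambda$. Since $\langle m,\lambda_0\rangle\ge1-\delta^2/2$, we have $|m|\ge1/2$ and $\lambda\in Q$. Put
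$$\Delta=1-|m|^2=\mathbb E_\pi|\mu-m|^2\le\delta^2 .$$

For a payoff $r$, let $f(\mu)=\langle\mu,r\rangle-v(\mu)$, so that $\Phi_{k+1}/\Phi_k=\mathbb E_\pi e^{\eta_0f}$. By (2),
$$\mathbb E_\pi v\le|m|\,v(\lambda)+2K(1-|m|)\le|m|\,v(\lambda)+2K\Delta .$$
The function $f$ is $2$-Lipschitz, so $\eta_0|f-\mathbb E_\pi f|\le4\eta_0\delta\le1$. We use $e^y\ge1+y+y^2/3$ for $|y|\le1$, and $\log(1+y/3)\ge y/4$ for $y\in[0,1]$. These give
$$\frac1{\eta_0}\log\frac{\Phi_{k+1}}{\Phi_k}\ge|m|\big(\langle\lambda,r\rangle-v(\lambda)\big)-2K\Delta+\frac{\eta_0}4\operatorname{Var}_\pi f. \tag{6}$$

Draw $b$ from the law that the noise condition provides for $(\lambda,a)$. Under (N1), the right side of (6) has expectation at least $\varepsilon/2-2K\delta^2\ge0$.

Under (N2), let $\mu,\mu'\in Q$ and $u=\mu-\mu'$. Since $u\perp\mu+\mu'$,
$$|\langle u,\lambda_0\rangle|=\big|\langle u,\lambda_0-\tfrac12(\mu+\mu')\rangle\big|\le\delta|u| .$$
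Split $u$ into its components along $\lambda_0$ and in $\lambda_0^\perp$. The standard deviation of $\langle u,r\rangle$ is then at least $(\sqrt\varepsilon(1-\delta)-\delta)|u|\ge\sqrt\varepsilon\,|u|/2$. For independent $\mu,\mu'\sim\pi$, it follows that
$$\mathbb E_b\operatorname{Var}_\pi f=\frac12\,\mathbb E_{\mu,\mu'}\mathbb E_b\big(f(\mu)-f(\mu')\big)^2\ge\frac\varepsilon8\,\mathbb E|\mu-\mu'|^2=\frac\varepsilon4\Delta .$$
The right side of (6) therefore has expectation at least $(\eta_0\varepsilon/16-2K)\Delta=0$.

In both cases, some $b$ in the support gives $\Phi_{k+1}\ge\Phi_k$. ∎

## Appendix E. Proof of Proposition 3

### A. Preliminaries

Let $\lambda_0$ be the given direction, let $z_0=z(\lambda_0)$, and let $e$ be a unit vector in the noisy subspace. For a payoff $r$, write
$$x=\langle e,r-z_0\rangle,\qquad y=\langle\lambda_0,r-z_0\rangle .$$
Both lie in $[-2,2]$. Let $X_t,Y_t$ be their cumulative sums, so that $Y_t=G_t(\lambda_0)$.

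Choose $\theta_0>0$ such that $\lambda_0+\theta e\in U$ for $|\theta|\le\theta_0$. By (2) and $\nabla v(\lambda_0)=z_0$,
$$v(\lambda_0+\theta e)\ge\langle\lambda_0+\theta e,z_0\rangle-K\theta^2 .$$
Now take expectations under (N1) or (N2). For every action $a$, every $|\theta|\le\theta_0$ and every $\kappa\in[0,1]$, we find a response $b$ with
$$y+\theta x+\kappa x^2\ge\varepsilon\kappa-K\theta^2. \tag{7}$$

Let $R=V_T+1$, and fix a learner that guarantees $D_t\le R$ for all $t\le T$. For $\mu=\lambda_0+\theta e$ with $|\theta|\le1$, the outer ball at $z_0$ gives
$$h(\mu)-\langle\mu,z_0\rangle\le\rho'(|\mu|-1)\le\rho'\theta^2/2 .$$
Since $G_t(\mu)\le|\mu|R\le2R$, we obtain
$$Y_t+\theta X_t\le2R+\rho't\theta^2/2. \tag{8}$$

Set
$$L=5+\rho',\qquad\beta=\frac{48L\sqrt R}\varepsilon,\qquad\tau_t=4\beta^2+t .$$
Taking $\theta=\pm\sqrt{R/\tau_t}$ in (8) shows that
$$Y_t\ge-3\quad\Longrightarrow\quad|X_t|\le L\sqrt{R\tau_t}. \tag{9}$$

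### B. The Adversary's Strategy

Define
$$q=\min\Big\{1,\theta_0,\frac\varepsilon{24K}\Big\},\qquad\zeta=q\,e^{-\beta L\sqrt R},$$
$$\varphi_t(X)=\zeta\cosh\big(\beta X/\sqrt{\tau_t}\big),\qquad\Psi_t=Y_t+\varphi_t(X_t).$$
We show by induction that the adversary can maintain
$$\Psi_t\ge\zeta\sum_{k=1}^t\frac1{\tau_k},\qquad|X_t|\le L\sqrt{R\tau_t}. \tag{10}$$
Both statements hold at $t=0$. Assume them at some $t<T$, and put
$$\alpha=\beta/\sqrt{\tau_{t+1}}\le\tfrac12,\qquad P=\varphi_{t+1}(X_t),\qquad\theta=\varphi_{t+1}'(X_t).$$
By (10), $\zeta\le P\le\varphi_t(X_t)\le q$. Also $|\theta|\le\alpha P\le\theta_0$.

*Change in time.* Let $u=\beta|X_t|/\sqrt{\tau_t}$, which is at most $\beta L\sqrt R$. Replacing $\tau_t$ by $\tau_{t+1}$ lowers this argument by at most $u/\tau_{t+1}\le1$. Since $\log\cosh$ is $1$-Lipschitz,
$$\varphi_t(X_t)\le Pe^{u/\tau_{t+1}}\le P\Big(1+\frac{2\beta L\sqrt R}{\tau_{t+1}}\Big)=P\Big(1+\frac{\varepsilon\alpha^2}{24}\Big).$$

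*Change in position.* Within distance $2$ of $X_t$, the argument of $\cosh$ changes by at most $2\alpha\le1$. So $\varphi_{t+1}''\ge\alpha^2P/3$ there, and
$$\varphi_{t+1}(X_t+x)\ge P+\theta x+\frac{\alpha^2P}6x^2 .$$

*The response.* The adversary uses (7) with this $\theta$ and with $\kappa=\alpha^2P/6$. The last two displays give
$$\Psi_{t+1}-\Psi_t\ge\alpha^2P\Big(\frac\varepsilon6-KP-\frac\varepsilon{24}\Big)\ge\frac{\varepsilon\alpha^2P}{12}\ge\frac\zeta{\tau_{t+1}},$$
where we used $KP\le\varepsilon/24$ and $\varepsilon\beta^2\ge12$. This proves the first part of (10) at $t+1$.

Moreover, $Y_t=\Psi_t-\varphi_t(X_t)\ge-1$, so $Y_{t+1}\ge-3$. The second part follows from (9).

*Conclusion.* At time $T$ we have $\Psi_T\le R+1$. By (10),
$$\log\frac{4\beta^2+T+1}{4\beta^2+1}\le\frac{R+1}\zeta=\frac{R+1}q\,e^{48L^2R/\varepsilon}.$$
Since $\beta^2=O(R)$ and $R=V_T+1$, this gives $\log T\le Ce^{CV_T}$. ∎

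## Appendix F. Proof of Corollary 1

By Lemma 1, $\sigma$ is $C^3$ near every tight direction. In the first two cases the tight directions are isolated, hence finite in number, and $\sigma(\mu)\asymp|\mu-\lambda_0|^2$ near each tight $\lambda_0$.

*Case 1.* We first claim that there is $c>0$ such that, for every $\lambda\in\Lambda$, some action $a(\lambda)$ makes $u=r(a(\lambda),b)-z(\lambda)$ satisfy
$$\langle\lambda,u\rangle\le-c|u|^2\quad\text{for all }b. \tag{11}$$
By convexity it suffices to check pure actions $j$. Note that $|u|\le2$. Away from the tight directions, $\sigma$ is bounded away from zero, so any minimax action satisfies (11).

Near a tight $\lambda_0$, use the action $a(\lambda)$ from Appendix A. For $j\notin\mathcal J$, the quantity $\langle\lambda,u\rangle$ is at most a negative constant. For $j\in\mathcal J$, the condition $W_{\lambda_0}=\{0\}$ and (3) give $r(a^\star,j)=z(\lambda_0)$. Hence $|u|\le C|\lambda-\lambda_0|$, while $\langle\lambda,u\rangle=-\sigma(\lambda)$. This proves (11).

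Now let $z(\lambda)$ be a boundary point nearest to $Z_t/t$, and play $a(\lambda)$. Write $Z_t=tz(\lambda)+s\lambda$, so that $D_t=\max\{s,0\}$.

If $s<-2$, then $Z_t+u\in t\mathcal S$, and so $D_{t+1}=0$. Otherwise, $\ell=s+(t+1)\rho$ is at least $1/(2c)$ once $t$ exceeds a constant. By (11),
$$\big|Z_{t+1}-(t+1)(z(\lambda)-\rho\lambda)\big|^2=\ell^2+2\ell\langle\lambda,u\rangle+|u|^2\le\ell^2 .$$
The inner ball at $z(\lambda)$ then gives $D_{t+1}\le\max\{s,0\}=D_t$. So the violation stops increasing after a bounded number of rounds.

*Case 2.* Quadratic growth at finitely many points gives $I_\sigma(T)\asymp\log T$ and $\sup_xN_\sigma(x)<\infty$. Theorem 2 and Lemma 2 give both upper bounds. Lemma 1 and Proposition 3 give $V_T\ge c\log\log T-C$.

*Case 3.* Theorem 2 gives $F_T\le V_T=O(\log T)$.

For the lower bound, project the payoffs and the target orthogonally onto the plane spanned by $\lambda$ and $e$. Distances do not increase, and the projected target is curved. The new functions $h,v,\sigma$ are the restrictions of the old ones. Since $e$ is not orthogonal to $W_\lambda$, Lemma 1 shows that $\lambda$ is noisy along the whole tangent line in the projected game.

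The first two derivatives of $\sigma(\lambda+\theta e)$ vanish at $\theta=0$, so $\sigma(\lambda+\theta e)\le C|\theta|^3$. Proposition 2 with $n=1$ gives
$$Ce^{\eta_0F_T}\ge T^{1/2}\int_Qe^{-\eta_0T\sigma}d\mu\ge c\,T^{1/6}.$$
Hence $F_T\ge c\log T-C$. ∎
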